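# Sanov's theorem for stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a large deviation theory for stick-breaking priors with iid sticks $v_i$. For every stick law, we bound the logarithmic Laplace functional from below and above by one explicit functional, evaluated at $v_1$ and at $-\log(1-v_1)$. On a compact metric space with a nonatomic base measure of full support, we give a necessary and sufficient condition on the sticks for a large deviation principle with a nonzero convex rate function, and we compute that function. The condition holds for $\mathrm{Beta}(\rho,a)$ sticks as $a\to\infty$. Under an additional exponential moment condition, we find the exact asymptotics of the Laplace functional at subcritical arguments. This yields a functional central limit theorem for the posterior in mixture models when the sample size is of order $a$. That theorem assumes a positive continuous kernel with a square integrable envelope, and a subcriticality condition.

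## 1 Introduction

The Dirichlet process of Ferguson (1973) is the standard prior on a space of distributions. Sethuraman (1994) showed that its weights arise by breaking iid $\mathrm{Beta}(1,a)$ fractions off a unit stick. Any other law $g$ for these fractions, which we call sticks, gives a prior that is equally easy to simulate (Hjort, 2000; Ishwaran and Zarepour, 2000). We denote it by $\mathrm{DPG}(g,H)$, where $H$ is the base measure. Most explicit formulas are lost in this extension.

Hu and Zhang (2022) let the law $g=g_a$ depend on a concentration parameter $a\to\infty$. Using moments, they proved a law of large numbers and a functional central limit theorem. Under their conditions the limit is a Brownian bridge, whatever the sticks are. They noted that the finite dimensional distributions are unknown even for $\mathrm{Beta}(\rho_a,a)$ sticks, and they proposed the study of posteriors when $a$ and the sample size $n$ are both large.

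In a mixture model with $n$ of order $a$, the likelihood typically moves the posterior to a region of exponentially small prior probability. A central limit theorem for the prior does not reach that region. One first needs an analogue of Sanov's theorem, and then a description of the fluctuations around a large deviation.

Large deviation results are known for particular priors.

- Lynch and Sethuraman (1987) and Dawson and Feng (2001) treat the Dirichlet process, whose rate function is the reversed relative entropy $\mathrm{KL}(H\,|\,\mu)$. Ganesh and O'Connell (2000) treat its posterior.
- Feng (2007) treats the two-parameter Poisson–Dirichlet process, and Feng (2021) treats finite randomly weighted sums.
- Belomestny et al. (2023) and Perrault (2024, 2025) give non-asymptotic deviation bounds for Dirichlet weights.

The explicit results in these works rest on Dirichlet marginals or on a representation by subordinators, and general sticks provide neither. To our knowledge, no rate function has been identified for $\mathrm{Beta}(\rho,a)$ sticks with $\rho\ne1$.

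We work directly with the stick-breaking recursion. For a positive random variable $\eta$, an independent $\theta\sim H$ and a bounded function $f$, put

$$c_\eta(f)=\inf\{y:\mathbb E e^{\eta(f(\theta)-y)}\le1\},\qquad \Lambda_\eta(f)=\int_0^1c_\eta(tf)\,\frac{dt}{t}.$$

Our results are the following.

1. *(Every stick law.)* If $P\sim\mathrm{DPG}(g,H)$ and $v\sim g$, then
$$\Lambda_v(f)\le\log\mathbb E e^{\int f\,dP}\le\Lambda_{-\log(1-v)}(f).$$
There is no moment assumption and no error term. For the Dirichlet process, the upper bound is that of Perrault (2024).

2. *(Sanov's theorem.)* On a compact space, with $H$ nonatomic and of full support, we characterize the families $g_a$ that satisfy a large deviation principle with a nonzero convex rate function. Unlike the Brownian bridge limit, the rate function determines the limiting exponent of the rescaled sticks. If that exponent has positive curvature at zero, the rate function can be a smooth Csiszár divergence only when the exponent agrees, near zero, with that of a Dirichlet process.

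3. *(Posterior.)* For mixtures with a positive continuous kernel, a square integrable envelope and $n/a\to\tau<\infty$, we obtain a posterior large deviation principle. Under an exponential moment condition and a subcriticality condition, we also obtain a functional central limit theorem around a penalized maximum likelihood estimator.

Several ingredients are classical. The functional $c_\eta$ is a shortfall risk measure in the sense of Föllmer and Schied (2002). It also governs large deviations of renewal reward processes; see Lefevere, Mariani and Zambotti (2011). The law of $P$ is invariant for a Markov chain with small steps, so for bounded rescaled sticks the theory of Freidlin and Wentzell (1998) suggests a rate function given by a control problem. Our lower bound follows that idea. The passage from a tilted prior to the posterior is in the spirit of Bolthausen (1986). The main new ingredient is the two-sided bound, whose upper half comes from a stochastic ordering of tilted stick laws.

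Section 2 fixes the notation. Section 3 contains the results on exponential moments, and Section 4 contains the main theorems. The longer proofs are collected in Section 6.

## 2 Preliminary Notations

### 2.1 Definitions

Let $\mathbb X$ be a compact metric space and $H$ a nonatomic probability measure with support $\mathbb X$. Let $\mathcal M$ be the compact space of probability measures on $\mathbb X$ with the weak topology. Functions $f,u$ on $\mathbb X$ are bounded and measurable. We write $\mu f=\int f\,d\mu$, and $\|f\|$ for the supremum norm.

**Definition 2.1.** Let $g$ be a law on $(0,1)$, and let $(v_i,\theta_i)$ be iid with law $g\times H$. Put $R_0=1$, $R_i=\prod_{j\le i}(1-v_j)$ and $w_i=R_{i-1}v_i$. Then $P=\sum_{i\ge1}w_i\delta_{\theta_i}$ has law $\mathrm{DPG}(g,H)$.

We write $(v,\theta)$ for a generic pair and $\xi=-\log(1-v)$.

**Definition 2.2.** Random elements $P=P_a$ satisfy the *large deviation principle* (LDP) with speed $a$ and lower semicontinuous rate function $I$ if, for all Borel sets $B$,

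$$-\inf_{B^\circ}I\le\liminf\frac1a\log\mathbb P(P\in B)\le\limsup\frac1a\log\mathbb P(P\in B)\le-\inf_{\bar B}I.$$

**Definition 2.3.** An *exponent* is a convex, nondecreasing, left-continuous function $\psi:\mathbb R\to(-\infty,\infty]$ with $\psi(0)=0$ that is strictly increasing on $(-\infty,\beta)$, where $\beta=\sup\{t:\psi(t)<\infty\}$. We set

$$c_\psi(f)=\inf\{y:H\psi(f-y)\le0\},\qquad \Lambda_\psi(f)=\int_0^1c_\psi(tf)\frac{dt}t,$$

$$I_\psi(\mu)=\sup_{f\in C(\mathbb X)}\{\mu f-\Lambda_\psi(f)\}.\tag{2.1}$$

Multiplying $\psi$ by a positive constant changes none of these objects. Monotone convergence and Jensen's inequality give

$$c_\psi(f)\le y\iff H\psi(f-y)\le0,\qquad Hf\le c_\psi(f)\le\sup f.\tag{2.2}$$

The set $\{f:H\psi(f)\le0\}$ is convex and is stable under decreasing $f$. Hence $c_\psi$ and $\Lambda_\psi$ are convex and monotone. They commute with the addition of constants, so they are 1-Lipschitz for $\|\cdot\|$. For $t,x>0$,

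$$\frac{d}{dt}\Lambda_\psi(tf)=\frac{c_\psi(tf)}t,\qquad \Lambda_\psi(tf)-\Lambda_\psi(te^{-x}f)=\int_0^xc_\psi(te^{-s}f)\,ds.\tag{2.3}$$

A positive random variable $\eta$ used as a subscript stands for the exponent $\mathbb Ee^{t\eta}-1$. Thus $\Lambda_\eta(af)=a\Lambda_{a\eta}(f)$.

### 2.2 Notations

Let $a\to\infty$ along a sequence, and let $P\sim\mathrm{DPG}(g_a,H)$. Since the laws $g_a$ can be relabelled, taking $a$ as the speed is no restriction. Put

$$m_a=\mathbb E(1-e^{-av}),\qquad \psi_a(t)=\frac{\mathbb Ee^{tav}-1}{m_a},\qquad \chi_a(t)=\frac{\mathbb Ee^{ta\xi}-1}{m_a}.$$

We use three conditions.

- **(S1)** There is $\beta\in(0,\infty]$ such that $\psi_a(t)$ has a finite limit $\psi(t)$ for $t<\beta$, and $\psi_a(t)\to\infty$ for $t>\beta$.
- **(S2)** For every $x\in(0,1)$, $\ \limsup a^{-1}\log\big(\mathbb P(v>x)/m_a\big)\le\beta\log(1-x)$.
- **(S3)** For every $t<\beta$, $\ \limsup\chi_a(t)<\infty$.

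By Markov's inequality, (S3) implies (S2). Since $0\le\xi-v\le\xi^2/2$, for $t\le b_0$ and $0\le b_0<b$ we have

$$|e^{ta\xi}-e^{tav}|\le\frac{|t|}{2a}(a\xi)^2e^{b_0a\xi}\le C_{b_0,b}\frac{|t|}{a}\,(e^{ba\xi}-1).\tag{2.4}$$

Assume (S1). The functions $\psi_a$ are entire, and $|\psi_a(z)|\le|z|\psi_a'(t)$ when $t\ge\max(0,\operatorname{Re}z)$. By Vitali's theorem they converge, with all derivatives, locally uniformly on $\{\operatorname{Re}z<\beta\}$. The limit is analytic, convex and nondecreasing, with $\psi(-1)=-1$ and $\psi(0)=0$. Hence $\psi'>0$ on $(-\infty,\beta)$.

If $\beta<\infty$, put $\psi(\beta)=\psi(\beta-)$ and $\psi=\infty$ beyond $\beta$. Then $\psi$ is an exponent, and we write $c,\Lambda,I$ for $c_\psi,\Lambda_\psi,I_\psi$.

Call $f$ *subcritical* if $\sup f-c(f)<\beta$. The quantity $t\sup f-c(tf)=-c(t(f-\sup f))$ is nondecreasing in $t\ge0$. So $tf$ is then subcritical for $0\le t\le1$, and $z_t=tf-c(tf)$ solves $H\psi(z_t)=0$. Define

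$$p_tu=\frac{H[\psi'(z_t)u]}{H\psi'(z_t)},\qquad \mu^f=\int_0^1p_t\,dt,\qquad \Gamma^f(u)=\int_0^1t\,\frac{H[\psi''(z_t)(u-p_tu)^2]}{H\psi'(z_t)}\,dt.\tag{2.5}$$

By implicit differentiation, $\mu^fu$ and $\Gamma^f(u)$ are the first and second derivatives of $s\mapsto\Lambda(f+su)$ at $0$.

The symbols $c_a,\Lambda_a,I_a,\mu_a^f,\Gamma_a^f$ denote the same objects for $\psi_a$. Since $\psi_a$ is finite everywhere, they are defined for all $f$. Finally, $\mathbb P^f$ is the tilted law $e^{aPf}d\mathbb P/\mathbb Ee^{aPf}$.

## 3 Exponential moment results

The first result holds for each fixed stick law.

**Theorem 3.1.** *Let $P\sim\mathrm{DPG}(g,H)$, where $g$ is any law on $(0,1)$. For every bounded measurable $f$,*

$$\Lambda_v(f)\le\log\mathbb Ee^{Pf}\le\Lambda_\xi(f).$$

The proof uses neither the topology of $\mathbb X$ nor the assumptions on $H$. The upper bound gives Chernoff bounds without a prefactor.

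**Corollary 3.2.** *For every closed convex $B\subset\mathcal M$, we have $\mathbb P(P\in B)\le\exp(-\inf_BI_\xi)$. For $x\ge Hf$,*

$$\mathbb P(Pf\ge x)\le\exp\Big(-\int_{Hf}^x\lambda(y)\,dy\Big),\qquad\lambda(y)=\sup\{t\ge0:\mathbb Ee^{t\xi(f(\theta)-y)}\le1\}.$$

*Proof.* Markov's inequality gives $\log\mathbb P(P\in B)\le-\inf_{\mu\in B}\{\mu f-\Lambda_\xi(f)\}$ for continuous $f$. The expression in braces is concave in $f$, and affine and continuous in $\mu$. Since $B$ is compact and convex, the minimax theorem gives the first claim.

The function $m(t)=c_\xi(tf)/t$ is nondecreasing and at least $Hf$. By (2.2), the set $\{t>0:m(t)\le y\}$ has length $\lambda(y)$. Hence

$$\sup_{t\ge0}\{tx-\Lambda_\xi(tf)\}=\int_0^\infty(x-m(t))_+\,dt=\int_{Hf}^x\lambda(y)\,dy,\tag{3.1}$$

which gives the second claim. ∎

**Proposition 3.3.** *Under (S1) and (S2), $a^{-1}\log\mathbb Ee^{aPf}\to\Lambda(f)$ for every bounded measurable $f$.*

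**Proposition 3.4.** *Assume (S1) and (S3). Let $f$ be subcritical, let $\|f_a-f\|\to0$, and put $Z_a=\sqrt a\,(P-\mu_a^{f_a})$.*

*(i) We have $\mathbb Ee^{aPf_a}=\exp\{a\Lambda_a(f_a)+\Delta(f)+o(1)\}$, where*

$$\Delta(f)=\frac12\int_0^1t\,\frac{H\psi''(z_t)}{H\psi'(z_t)}\,\Gamma^{tf}(f)\,dt.$$

*(ii) Under $\mathbb P^{f_a}$, the finite dimensional distributions of $u\mapsto Z_au$ converge to those of the centered linear Gaussian process with variance $\Gamma^f(u)$. There are $C,r>0$ such that, for large $a$,*

$$\mu_a^{f_a}\le CH,\qquad\mathbb E^{f_a}e^{Z_au}\le Ce^{CHu^2}\quad\text{whenever }\|u\|\le r\sqrt a.\tag{3.2}$$

*(iii) If $\mathbb X\subset\mathbb R^d$, the distribution function of $Z_a$ converges weakly in $\ell^\infty(\mathbb R^d)$ under $\mathbb P^{f_a}$.*

For $f_a=0$ the variance is $\psi''(0)\operatorname{Var}_H(u)/(2\psi'(0))$. This recovers the Brownian bridge of Hu and Zhang (2022), under our exponential moment assumptions.

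## 4 Main results

### 4.1 Large deviation principle

**Theorem 4.1.** *Let $P\sim\mathrm{DPG}(g_a,H)$, with $\mathbb X$ compact and $H$ nonatomic of full support. The following are equivalent.*

*(a) Conditions (S1) and (S2) hold.*

*(b) $P$ satisfies the LDP on $\mathcal M$ with speed $a$ and a convex rate function that is not identically zero.*

*When they hold, we have the following.*

*(i) The rate function is $I=I_\psi$ from (2.1), and it vanishes only at $H$.*

*(ii) The rate function determines $\psi$ and $\beta$.*

*(iii) For every measurable partition $A_1,\dots,A_k$ with $H(A_j)>0$, the vector $(P(A_j))_{j\le k}$ satisfies the LDP with rate function*

$$q\mapsto\sup_{u\in\mathbb R^k}\Big\{u\cdot q-\Lambda\Big(\sum_ju_j1_{A_j}\Big)\Big\}.$$

**Corollary 4.2.** *Let $g_a=\mathrm{Beta}(\rho_a,a)$. In each of the following cases (S1)–(S3) hold, and hence so does the LDP.*

| Case | Speed | $\psi(t)$, up to a positive factor | $\beta$ |
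|---|---|---|---|
| $\rho_a\to0$ | $a$ | $-\log(1-t)$ | $1$ |
| $\rho_a\to\rho\in(0,\infty)$ | $a$ | $(1-t)^{-\rho}-1$ | $1$ |
| $\rho_a\to\infty,\ \rho_a/a\to0$ | $a/\rho_a$ | $e^t-1$ | $\infty$ |

*In the last case the conditions are read with $a/\rho_a$ in place of $a$.*

*Proof.* Let $F(z)=\log z+O(1/z)$ be the digamma function. For $s<a$,

$$\log\mathbb Ee^{s\xi}=\int_0^{\rho_a}\big[F(a+x)-F(a-s+x)\big]\,dx.$$

In the first two cases, take $s=ta$ with $t<1$. The integral is $\rho_a(-\log(1-t)+o(1))$. In the third case, take $s=ta/\rho_a$. The integral tends to $t$.

So $\mathbb Ee^{s\xi}-1$, divided by $\rho_a$ in the first case, converges to the listed function. By (2.4), the same is true with $v$ in place of $\xi$. Taking $t=-1$ gives the order of $m_a$. The listed functions tend to infinity as $t\uparrow\beta$, so the divergence in (S1) follows by monotonicity. ∎

For example, let $\rho_a\to\rho\in(0,\infty)$ and $0<p=H(A)<x<1$. Theorem 4.1(iii) and the calculation (3.1) give

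$$\frac1a\log\mathbb P(P(A)\ge x)\to-\int_p^x\lambda(y)\,dy,$$

where $\lambda(y)$ is the root in $(0,1/(1-y))$ of

$$p\,(1-\lambda(1-y))^{-\rho}+(1-p)(1+\lambda y)^{-\rho}=1.$$

For $\rho=1$ the root is $(y-p)/(y(1-y))$, and the integral is the familiar reversed relative entropy.

**Example 4.3.** Let $g_a$ have density proportional to $e^{-ax}$ on $(0,1)$. Then $\mathbb Ev^j\sim j!/a^j$ for every $j$, and (S1) holds with $\beta=1$, exactly as for the Dirichlet process. However, $a^{-1}\log\mathbb P(v>x)\to-x>\log(1-x)$. So (S2) fails, and with it statement (b) of Theorem 4.1. The asymptotics of the moments therefore do not determine the large deviations.

The next result singles out the Dirichlet exponent.

**Theorem 4.4.** *Assume (S1), (S2) and $\psi''(0)>0$. Suppose that there is a $C^2$ function $\varphi$ with $\varphi''>0$ such that $I(qH)=H\varphi(q)$ for all simple probability densities $q$ in a uniform neighborhood of $1$. Then, for some $\gamma\ge\beta$, $\psi(t)$ is proportional to $t/(\gamma-t)$ on $(-\infty,\beta)$. This is the exponent of $\mathrm{Beta}(1,\gamma a)$ sticks.*

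### 4.2 Large deviations and functional central limit theorem for the posterior

Consider the mixture model in which, given $P$, the observations are iid with density $y\mapsto\int k_y(\theta)P(d\theta)$. The posterior is

$$\Pi_n(dP)\propto\prod_{i=1}^nPk_{Y_i}\ \mathrm{DPG}(g_a,H)(dP).$$

**Assumption 4.5.** The observations $Y_i$ are iid with a law $F_0$, which need not belong to the model. The kernel $k_y(\theta)$ is positive, measurable in $y$ and continuous in $\theta$. The envelope $L(y)=\max k_y/\min k_y$ satisfies $F_0L^2<\infty$. Finally, $a=a_n$ satisfies $n/a\to\tau\in[0,\infty)$.

Dividing $k_y$ by its minimum does not change the posterior, so we assume $1\le k_y\le L(y)$. Put

$$\ell(\mu)=\int\log(\mu k_y)\,F_0(dy).$$

Under (S1), let $\mu_*$ minimize $I-\tau\ell$ on $\mathcal M$, and define

$$s_y=\frac{k_y}{\mu_*k_y},\qquad f_*=\tau\int s_y\,F_0(dy).$$

Since $I$ is convex and the logarithm is strictly concave, $f_*$ does not depend on the choice of minimizer.

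**Theorem 4.6.** *Let Assumption 4.5, (S1) and (S2) hold. For almost every sequence of observations, the following statements are true.*

*(i) $\Pi_n$ satisfies the LDP with speed $a$ and rate function $I-\tau\ell-\min(I-\tau\ell)$.*

*(ii) The penalized log-likelihood $\sum_i\log(\mu k_{Y_i})-aI_a(\mu)$ has a unique maximizer $\hat\mu_n$.*

*(iii) Suppose also that (S3) holds and that $f_*$ is subcritical. Then $\mu_*$ is unique, $\mu_*=\mu^{f_*}$, and $\hat\mu_n\to\mu_*$. Under $\Pi_n$, the finite dimensional distributions of $u\mapsto\sqrt a\,(P-\hat\mu_n)u$ converge to those of the centered linear Gaussian process with variance*

$$\Sigma(u)=\min_{h\in L^2(F_0)}\Big\{\Gamma^{f_*}\Big(u-\tau\int h(y)s_y\,F_0(dy)\Big)+\tau F_0h^2\Big\}.$$

*If $\mathbb X\subset\mathbb R^d$, the distribution function of $\sqrt a\,(P-\hat\mu_n)$ converges weakly in $\ell^\infty(\mathbb R^d)$.*

**Remark 4.7.** Since $0\le f_*\le\tau F_0L$, subcriticality holds whenever $\tau F_0L<\beta$. In particular it always holds when $\beta=\infty$.

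It also holds for every $\tau$ in the following setting: $\mathbb X=[0,1]^d$, $H$ has a density bounded away from zero, $f_*$ is Lipschitz, and the sticks are $\mathrm{Beta}(\rho,a)$ with $\rho\ge d$. Indeed, $\max f_*-c(f_*)\ge1$ would then give $H\psi(f_*-c(f_*))=\infty$, contrary to (2.2). The Lipschitz condition and the envelope condition hold for normal location kernels when $F_0$ has all exponential moments.

## 5 Concluding remarks

At the central limit scale, the stick law enters only through a variance. At the large deviation scale, the whole exponent $\psi$ is visible. When $n$ and $a$ are comparable, the rate function is the penalty that the prior imposes on the mixing measure. It determines the center of the posterior and, in the subcritical case, its covariance.

Three cases are not covered here. We do not identify the nonconvex rate functions that may arise when (S2) fails. We do not describe posterior fluctuations when $f_*$ is not subcritical. We also do not treat $n/a\to\infty$. In the regime that we study the prior does not wash out, so Theorem 4.6 makes no claim about consistency or frequentist coverage.

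## References

Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D. and Valko, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.

Bolthausen, E. (1986). Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields* 72, 305–318.

Dawson, D. A. and Feng, S. (2001). Large deviations for the Fleming–Viot process with neutral mutation and selection, II. *Stochastic Process. Appl.* 92, 131–162.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

den Hollander, F. (2000). *Large Deviations*. American Mathematical Society.

Feng, S. (2007). Large deviations for Dirichlet processes and Poisson–Dirichlet distribution with two parameters. *Electron. J. Probab.* 12, 787–807.

Feng, S. (2021). Large deviations for randomly weighted sums of random measures. arXiv:2106.12493.

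Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Föllmer, H. and Schied, A. (2002). Convex measures of risk and trading constraints. *Finance Stoch.* 6, 429–447.

Freidlin, M. I. and Wentzell, A. D. (1998). *Random Perturbations of Dynamical Systems*, 2nd ed. Springer.

Ganesh, A. J. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6, 1021–1034.

Hjort, N. L. (2000). Bayesian analysis for a generalised Dirichlet process prior. Research report, available as arXiv:2604.17160.

Hu, Y. and Zhang, J. (2022). Functional central limit theorems for stick-breaking priors. *Bayesian Anal.* 17. Preprint, November 2020.

Ishwaran, H. and Zarepour, M. (2000). Markov chain Monte Carlo in approximate Dirichlet and beta two-parameter process hierarchical models. *Biometrika* 87, 371–390.

Lefevere, R., Mariani, M. and Zambotti, L. (2011). Large deviations for renewal processes. *Stochastic Process. Appl.* 121, 2243–2271.

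Lynch, J. and Sethuraman, J. (1987). Large deviations for processes with independent increments. *Ann. Probab.* 15, 610–627.

Perrault, P. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv preprint.

Perrault, P. (2025). Perturbed Kullback–Leibler deviation bounds for Dirichlet processes. arXiv:2503.17255.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## 6 Supplemental Appendix

### 6.1 Proof of Theorem 3.1

We need a continuity lemma. In it, $c_{\varphi_a}$ is defined by the same infimum as in Definition 2.3.

**Lemma 6.1.** *Let $\psi$ be an exponent. Let $\varphi_a$ be convex nondecreasing functions with $\varphi_a(t)\to\psi(t)$ for $t\ne\beta$. Let $f_a$ be uniformly bounded, with $f_a\to f$ and $f_a\le\operatorname{ess\,sup}f$, both $H$-almost everywhere. Then $c_{\varphi_a}(f_a)\to c_\psi(f)$. If the $\varphi_a$ are exponents, then also $\Lambda_{\varphi_a}(f_a)\to\Lambda_\psi(f)$.*

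*Proof.* Let $y>c_\psi(f)$. By (2.2), $f-c_\psi(f)\le\beta$ almost everywhere. Thus the functions $f_a-y$ take their values, almost everywhere, in a fixed compact subset of $(-\infty,\beta)$. On that set $\varphi_a\to\psi$ uniformly. Hence $H\varphi_a(f_a-y)\to H\psi(f-y)<0$.

Let $y<c_\psi(f)$. Monotonicity and left-continuity give $\liminf\varphi_a(f_a-y)\ge\psi(f-y)$ almost everywhere. By Fatou's lemma, $\liminf H\varphi_a(f_a-y)>0$.

This proves the first claim. The second follows by dominated convergence. ∎

**Step 1: The lower bound.** Put $X=Pf$ and $k(t)=\log\mathbb Ee^{tX}$. Splitting off the first stick shows that $X$ has the law of $X+v(f(\theta)-X)$, where $X,v,\theta$ are independent. Therefore

$$\mathbb E\big[e^{tX-k(t)}\Psi_t(X)\big]=1,\qquad\Psi_t(x)=\mathbb Ee^{tv(f(\theta)-x)}.\tag{6.1}$$

The function $\Psi_t$ is convex, and the tilted mean of $X$ is $k'(t)$. Jensen's inequality gives $\Psi_t(k'(t))\le1$, that is, $tk'(t)\ge c_v(tf)$. Divide by $t$ and integrate over $(0,1)$.

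**Step 2: A stochastic ordering.** Suppose for now that $\xi\le T$. Write $c(t)=c_\xi(tf)$ and

$$K(s)=\log He^{sf},\qquad h(x,t)=\exp\{K(tx)-xc(t)\}.$$

Since $\xi$ is bounded, $\mathbb Eh(\xi,t)=1$ for every $t\ge0$. So $G_t(x)=\mathbb E[h(\xi,t);\xi\le x]$ is a distribution function. For $t>t'\ge0$,

$$\frac1x\log\frac{h(x,t)}{h(x,t')}=\int_{t'}^tK'(sx)\,ds-c(t)+c(t').$$

The right side is nondecreasing in $x>0$, because $K$ is convex. Thus $h(\cdot,t)-h(\cdot,t')$ changes sign at most once, from negative to positive. It has mean zero, so $G_t\le G_{t'}$.

Now take $0=x_0<\dots<x_m=T$ and $t_1\ge\dots\ge t_m\ge0$. Then

$$\sum_{j=1}^m\big[G_{t_j}(x_j)-G_{t_j}(x_{j-1})\big]=1+\sum_{j=1}^{m-1}\big[G_{t_j}(x_j)-G_{t_{j+1}}(x_j)\big]\le1.$$

Approximation by step functions shows that, for every continuous nonincreasing $\sigma:[0,T]\to[0,\infty)$,

$$\mathbb Eh(\xi,\sigma(\xi))\le1.\tag{6.2}$$

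**Step 3: A supermartingale.** For $0<r\le1$, take $\sigma(x)=x^{-1}\int_0^xre^{-s}ds$. Then $\xi\sigma(\xi)=rv$. By the convexity of $c$ and (2.3),

$$\xi\,c(\sigma(\xi))\le\int_0^\xi c(re^{-s})\,ds=\Lambda_\xi(rf)-\Lambda_\xi(r(1-v)f).$$

Hence (6.2) gives

$$\mathbb E\exp\{rvf(\theta)+\Lambda_\xi(r(1-v)f)\}\le\exp\Lambda_\xi(rf).$$

It follows that $\exp\{\sum_{i\le m}w_if(\theta_i)+\Lambda_\xi(R_mf)\}$ is a bounded supermartingale. It starts at $e^{\Lambda_\xi(f)}$ and converges to $e^{Pf}$. This proves the upper bound for bounded $\xi$.

**Step 4: Removing the truncation.** Let $P^T$ be built from the variables $\xi_i\wedge T$ and the same atoms. By considering the first $i$ with $\xi_i>T$, we see that $P$ and $P^T$ dominate a common measure of mass at least $1-e^{-T}$. So $|Pf-P^Tf|\le2e^{-T}\|f\|$, and

$$\log\mathbb Ee^{Pf}\le\Lambda_{\xi\wedge T}(f)+2e^{-T}\|f\|.\tag{6.3}$$

Let $T\to\infty$ and apply Lemma 6.1. ∎

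### 6.2 Proof of Proposition 3.3

**Lemma 6.2.** *Assume (S1) and (S2).*

*(i) For each $T\ge2$ and $t\ne\beta$, we have $(\mathbb Ee^{ta(\xi\wedge T)}-1)/m_a\to\psi(t)$.*

*(ii) There are $\delta_a\to0$ such that $\varphi_a(t):=(\mathbb E[e^{ta\xi};v\le\delta_a]-1)/m_a\to\psi(t)$ for all $t\ne\beta$.*

*Proof.* Fix $\delta\in(0,1/2)$. For fixed $s>0$ and $b<\beta$, condition (S2) gives $\mathbb P(\xi>s)/m_a\le e^{-abs}$ for large $a$. Cutting $[\delta,T]$ into finitely many short intervals, we obtain

$$m_a^{-1}\mathbb E[e^{ta(\xi\wedge T)};v>\delta]\to0\qquad(t<\beta).\tag{6.4}$$

Put

$$A_a(t)=m_a^{-1}\mathbb E[e^{tav}-1;v\le\delta],\qquad B_a(t)=m_a^{-1}\mathbb E[e^{ta\xi}-1;v\le\delta].$$

There is $\kappa<1$ such that $v\le\kappa(\xi\wedge T)$ on $\{v>\delta\}$. By (6.4), $\psi_a(t)-A_a(t)\to0$ for $t<\beta/\kappa$. By monotonicity, $A_a(t)\to\psi(t)$ for all $t\ne\beta$.

On $\{v\le\delta\}$ we have $v\le\xi\le v/(1-\delta)$. So $B_a(t)$ lies between $A_a(t)$ and $A_a(t/(1-\delta))$. For $t<\beta$, the expression in (i) equals $B_a(t)+o(1)$ by (6.4), and we let $\delta\to0$. For $t>\beta$, it is at least $B_a(t)$, which tends to infinity. This proves (i).

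We now know that, for each fixed $\delta$, $B_a(t)\to\psi(t)$ for $t\neq\beta$ and $\mathbb P(v>\delta)/m_a\to0$. A diagonal choice of $\delta_a$ gives (ii) for rational $t$. Monotonicity extends it to all $t\ne\beta$. ∎

By Theorem 3.1 and (6.3),

$$\Lambda_a(f)\le a^{-1}\log\mathbb Ee^{aPf}\le\Lambda_{a(\xi\wedge T)}(f)+2e^{-T}\|f\|.$$

By Lemmas 6.1 and 6.2, both functionals converge to $\Lambda(f)$. Letting $T\to\infty$ proves the proposition. ∎

### 6.3 Proof of Proposition 3.4

Put $K_a(u)=\log\mathbb Ee^{aPu}$ and $\mathcal K_r=\{tf+u:0\le t\le1,\ \|u\|\le r\}$. This set is convex and contains $0$.

The function $t\sup f-c_a(tf)$ is nondecreasing in $t$, the functional $c_a$ is 1-Lipschitz, and $c_a(f)\to c(f)$. We can therefore choose $r>0$ and $0<\beta_0<\beta$ so that, for large $a$,

$$\sup h-c_a(h)\le\beta_0\qquad(h\in\mathcal K_{2r}).\tag{6.5}$$

On compact subsets of $(-\infty,\beta)$, the first three derivatives of $\psi_a$ are bounded and $\psi_a'$ is bounded away from zero. So (2.5) gives $\mu_a^h\le CH$ and $\Gamma_a^h(u)\le CHu^2$ for $h\in\mathcal K_{2r}$. All constants below are uniform in $h$ and in $t\in(0,1]$.

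**Step 1: The two bounds differ by a constant.** By (2.4) and (S3), $|\chi_a(s)-\psi_a(s)|\le C|s|/a$ on compact subsets of $(-\infty,\beta)$. In particular $\chi_a\to\psi$ there, and by convexity $\chi_a'$ is also bounded away from zero.

Let $h\in\mathcal K_{2r}$. Since $\|th-c_a(th)\|\le2t\|h\|$, we get $H\chi_a(th-c_a(th))\le Ct/a$. Hence $c_{\chi_a}(th)\le c_a(th)+Ct/a$. Theorem 3.1 now yields

$$0\le K_a(h)-a\Lambda_a(h)\le C.\tag{6.6}$$

Taylor's formula for $\Lambda_a$ then gives, for $h\in\mathcal K_r$ and $\|u\|\le r$,

$$\mathbb E^h\exp\{a(P-\mu_a^h)u\}\le C\exp\{CaHu^2\}.\tag{6.7}$$

This proves (3.2).

**Step 2: Localization.** Fix $h\in\mathcal K_r$, and put

$$X=Ph,\qquad x_t=\frac{c_a(th)}t=\mu_a^{th}h,\qquad\Phi_t(x)=\frac{H\psi_a(t(h-x))}t.$$

Then $\Phi_t(x_t)=0$, and (6.1) says that $\mathbb E^{th}\Phi_t(X)=0$.

Choose $\epsilon>0$ with $\beta_0+\epsilon<\beta$, and let $F=\{|X-x_t|>\epsilon\}$. By (6.7), there is $\kappa>0$ with

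$$\mathbb E^{th}|X-x_t|^j\le Ca^{-j/2}\quad(j\le3),\qquad\mathbb P^{th}(F)\le Ce^{-\kappa a}.$$

We claim that $\mathbb E^{th}[|\Phi_t(X)|;F]$ is exponentially small in $a$. The inequality $|e^y-1|\le|y|(1+e^y)$ gives

$$|\Phi_t(x)|\le\frac{2\|h\|}{m_a}\,\mathbb E\big[av\big(1+e^{atv(h(\theta)-x)}\big)\big]\qquad(|x|\le\|h\|).$$

The term $1$, and the exponential term on $\{v\le\delta\}$, contribute at most $C\psi_a'(0)e^{2\|h\|a\delta-\kappa a}$. This is exponentially small when $\delta$ is small.

For the exponential term on $\{v>\delta\}$, drop the restriction to $F$ and integrate over $X$ first. The contribution is at most

$$\frac{Ca}{m_a}\,\mathbb E\big[\exp\{atvh(\theta)+K_a(t(1-v)h)-K_a(th)\};\,v>\delta\big].$$

By (6.6), (2.3) and (6.5), the expression in braces is at most

$$C+a\int_0^\xi\big[te^{-s}h(\theta)-c_a(te^{-s}h)\big]\,ds\le C+a\beta_0\xi.$$

For $\beta_0<b<\beta$, the contribution is therefore at most $Cae^{-a(b-\beta_0)\delta}\chi_a(b)$. By (S3), the claim follows.

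**Step 3: The constant term.** Let $k(t)=K_a(th)/a$. Then $k'(t)=\mathbb E^{th}X$ and $k''(t)=a\operatorname{Var}^{th}X$. The third derivative of $\Phi_t$ is bounded on $[x_t-\epsilon,x_t+\epsilon]$. Expanding $\mathbb E^{th}\Phi_t(X)=0$ and using Step 2, we get

$$k'(t)-x_t=\omega(t)\,\mathbb E^{th}(X-x_t)^2+O(a^{-3/2}),\qquad \omega(t)=\frac{t\,H\psi_a''(th-c_a(th))}{2H\psi_a'(th-c_a(th))}.$$

It follows first that $k'(t)-x_t=O(1/a)$, and then that

$$a(k'(t)-x_t)=\omega(t)k''(t)+O(a^{-1/2}).$$

Both $\omega$ and $\omega'$ are bounded, and $dx_t/dt=\Gamma_a^{th}(h)$. Integration by parts shows that replacing $k''$ by $dx_t/dt$ changes $\int_0^1\omega k''$ by $O(1/a)$. Consequently,

$$K_a(h)-a\Lambda_a(h)=\int_0^1\omega(t)\Gamma_a^{th}(h)\,dt+O(a^{-1/2}).$$

For $h=f_a$, the integral tends to $\Delta(f)$ by dominated convergence. This proves (i).

Apply (i) to $f_a+u/\sqrt a$ and to $f_a$. We obtain

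$$\log\mathbb E^{f_a}e^{Z_au}=a\big[\Lambda_a(f_a+u/\sqrt a)-\Lambda_a(f_a)\big]-\sqrt a\,\mu_a^{f_a}u+o(1)\to\tfrac12\Gamma^f(u).$$

This holds for every $u$, which proves (ii).

**Step 4: Tightness.** Consider $N\ge2$ functions with $\|u\|\le1$ and $Hu^2\le\epsilon^2$. Apply (3.2) to $\pm\lambda u$, with $\lambda=\min(r\sqrt a,\sqrt{\log N}/\epsilon)$. This gives

$$\mathbb E^{f_a}\max|Z_au|\le C\big(\epsilon\sqrt{\log N}+a^{-1/2}\log N\big).\tag{6.8}$$

Using marginal quantiles of $H$, cover the indicators of lower orthants by at most $C4^{jd}$ brackets of indicators, each of $L^1(H)$-size at most $4^{-j}$. Let $[l_ju,l_j'u]$ be a bracket containing $u$, and let $J=\lceil\log_4a\rceil$. Since $P$ is positive and $\mu_a^{f_a}\le CH$,

$$|Z_a(u-l_Ju)|\le|Z_a(l_J'u-l_Ju)|+Ca^{-1/2}.$$

Apply (6.8) to these bracket widths and to the differences $l_{j+1}u-l_ju$ for $j_0\le j<J$. The result is

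$$\mathbb E^{f_a}\sup_u|Z_a(u-l_{j_0}u)|\le C\sum_{j\ge j_0}2^{-j}\sqrt j+C\frac{(\log a)^2}{\sqrt a}.$$

Thus the index set has finite partitions on whose cells the oscillation of $Z_a$ is asymptotically as small as we wish. Together with (ii), this gives weak convergence in $\ell^\infty$ (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). ∎

### 6.4 Proof of Theorem 4.1

Steps 1–4 assume (a). Steps 5 and 6 prove the converse.

**Step 1: Upper bounds.** If the scaled logarithmic Laplace functionals converge, the large deviation upper bound holds on compact sets, with the conjugate of the limit as rate function (Dembo and Zeitouni, 1998, Theorem 4.5.3). Both $\mathcal M$ and the simplex are compact. So Proposition 3.3 gives the upper bounds in (i) and (iii).

The function $0$ is subcritical, and $\Lambda$ has derivative $H$ there. Hence $I$ vanishes exactly at $H$.

**Step 2: A change of measure.** Fix a partition as in (iii). Identify vectors in $\mathbb R^k$ with simple functions, and write $\mathbf P=(P(A_j))_{j\le k}$.

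The convex function $c$ is differentiable on a dense set $D\subset\mathbb R^k$, and $0\in D$. For $u\in D$, put

$$p(u)=\nabla c(u),\qquad \varepsilon(u)=u\cdot p(u)-c(u).$$

Then $p(u)$ is a probability vector and $\varepsilon(u)\ge0$.

A *control* $\mathbf u$ is a step function $s\mapsto u_s\in D$ on $[0,\infty)$ that has finitely many steps and vanishes for large $s$. Its output and cost are

$$q(\mathbf u)=\int_0^\infty e^{-s}p(u_s)\,ds,\qquad \mathcal C(\mathbf u)=\int_0^\infty \varepsilon(u_s)\,ds.$$

We claim that every neighborhood $U$ of $q(\mathbf u)$ satisfies

$$\liminf a^{-1}\log\mathbb P(\mathbf P\in U)\ge-\mathcal C(\mathbf u).\tag{6.9}$$

Take $\delta_a$ and $\varphi_a$ from Lemma 6.2, and put $\tilde c_a=c_{\varphi_a}$. For large $a$, this is the smooth convex function defined by

$$\mathbb E\big[e^{a\xi(u(\theta)-\tilde c_a(u))};v\le\delta_a\big]=1.\tag{6.10}$$

By Lemma 6.1, $\tilde c_a\to c$. Gradients of convergent convex functions converge at points where the limit is differentiable (Rockafellar, 1970, Theorem 24.5). So $\nabla\tilde c_a\to p$ on $D$.

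Choose $T$ beyond the support of the control. Put $S_i=\xi_1+\dots+\xi_i$ and $N=\min\{i:S_i\ge T\}$. Define a law $\tilde{\mathbb P}$ as follows. Given the past, with $S_{i-1}=s<T$, the pair $(v_i,\theta_i)$ has the density appearing in (6.10), with $u=u_s$. After time $N$ the pairs have their original law. Only finitely many tilted laws occur, so $N<\infty$ almost surely.

Differentiating (6.10) shows that, up to time $N$, the variables

$$\xi_i\big(1_{A_j}(\theta_i)-\partial_j\tilde c_a(u_{S_{i-1}})\big)$$

are martingale differences under $\tilde{\mathbb P}$. For large $a$, their squares sum to at most $2\delta_a(T+1)$, which tends to zero. The mesh of the points $S_i$, $i\le N$, also tends to zero. Hence, for every bounded piecewise continuous $\phi$,

$$\sum_{i\le N}\phi(S_{i-1})\xi_i1_{A_j}(\theta_i)\to\int_0^T\phi(s)p_j(u_s)\,ds\quad\text{in }\tilde{\mathbb P}\text{-probability}.$$

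For $i\le N$ we have $w_i=e^{-S_{i-1}}\xi_i(1+O(\delta_a))$, and $R_N\le e^{-T}$. So, in $\tilde{\mathbb P}$-probability,

$$|\mathbf P-q(\mathbf u)|_1\le2e^{-T}+o(1),\qquad \frac1a\log\frac{d\tilde{\mathbb P}}{d\mathbb P}\to\mathcal C(\mathbf u).$$

For $T$ large this proves (6.9).

**Step 3: Lower bounds.** Let $\mathcal E$ be the closure of the set of pairs $(q(\mathbf u),z)$ with $z\ge\mathcal C(\mathbf u)$. Alternating between two controls on intervals of vanishing length averages their outputs and costs. So $\mathcal E$ is convex. It is the epigraph of a proper, lower semicontinuous, convex function $J\ge0$. By (6.9), $\mathbf P$ satisfies the lower bound with rate $J$.

Given $f\in\mathbb R^k$, choose a control with $\|u_s-e^{-s}f\|\le\epsilon$ on $[0,T)$ and $u_s=0$ afterwards. Then

$$f\cdot q(\mathbf u)-\mathcal C(\mathbf u)\ge\int_0^Tc(e^{-s}f)\,ds-2\epsilon T-e^{-T}\|f\|.$$

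Let $\epsilon\to0$ and then $T\to\infty$. This shows that $J^*\ge\Lambda$ on $\mathbb R^k$. Hence $J=J^{**}$ is at most the rate function in (iii), and (iii) is proved.

Now let $I(\mu)<\infty$, and let $V$ be a neighborhood of $\mu$. Choose a finite partition into $\mu$-continuity sets of small diameter, so that $V$ contains every measure whose cell masses are close enough to those of $\mu$.

If $f$ is constant on the cells, there are uniformly bounded continuous functions $f_m\le f$ with $f_m\to f$ $\mu$-almost everywhere. By monotonicity of $\Lambda$,

$$\mu f-\Lambda(f)\le\liminf\{\mu f_m-\Lambda(f_m)\}\le I(\mu).$$

In particular, $\mu$ gives no mass to the $H$-null cells, and these cells can be discarded. Part (iii) now gives $\liminf a^{-1}\log\mathbb P(P\in V)\ge-I(\mu)$. This proves (b) and (i).

**Step 4: The rate function determines the exponent.** By Varadhan's lemma, $I$ determines $\Lambda$ on $C(\mathbb X)$. By (2.3) it determines $c$ there. By Lemma 6.1 it then determines $c(t1_A-1_{A^c})$ for $t>0$ and $0<H(A)<1$.

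By (2.2), this number is at most zero exactly when $H(A)\psi(t)\le1-H(A)$. Since $H$ is nonatomic, we recover $\psi$ on $(0,\infty)$, and hence $\beta$. Analytic continuation gives $\psi$ on the negative axis. This proves (ii).

**Step 5: Necessity of (S1) along subsequences.** Assume (b), with rate function $I_\infty$. For a convex good rate function, the limit $\Lambda_\infty(f)=\lim a^{-1}\log\mathbb Ee^{aPf}$ exists on $C(\mathbb X)$, and $I_\infty$ is its conjugate (Dembo and Zeitouni, 1998, Theorem 4.5.10).

We have $\psi_a(t)\ge-\max(1,|t|)$. So every subsequence has a further subsequence along which $\psi_a(t)$ converges in $(-\infty,\infty]$ for all rational $t$. Let $\beta\ge0$ be the supremum of the rationals with a finite limit.

If $\beta=0$, then $c_a(f)\to\max f$ for continuous $f$, since $H$ has full support. The lower bound of Theorem 3.1 then gives $\Lambda_\infty(f)=\max f$. So $I_\infty\equiv0$, which is excluded. Hence $\beta>0$, and by convexity (S1) holds along the subsequence.

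**Step 6: Necessity of (S2).** Suppose that (S2) fails along this subsequence. Then there are $x\in(0,1)$, $b\in(0,\beta)$ and $J_0<-b\log(1-x)$ such that, along a further subsequence,

$$\mathbb P(v>x)/m_a\ge e^{-aJ_0}.$$

We first bound the cost of producing one large atom. For large $a$, the events

$$E_j=\{v_j>x,\ v_1+\dots+v_{j-1}\le1/a\}$$

are disjoint. Markov's inequality, applied to $1-\exp(-a\sum_{i<j}v_i)$, gives $\mathbb P(\sum_{i<j}v_i>1/a)\le2(j-1)m_a$. Summing over $j\le1+1/(4m_a)$, we get $\mathbb P(\bigcup_jE_j)\ge e^{-aJ_0}/8$.

On $E_j$ we have $w_j\ge x(1-1/a)$. Let $f$ be continuous with $Hf=0$. Condition on the weights and apply Jensen's inequality to the atoms other than $\theta_j$. Since $s\mapsto He^{sf}$ is nondecreasing on $[0,\infty)$, this gives

$$\mathbb Ee^{aPf}\ge\tfrac18e^{-aJ_0}He^{(a-1)xf}.$$

Hence $\Lambda_\infty(f)\ge x\max f-J_0$. By conjugacy,

$$I_\infty(x\nu+(1-x)H)\le J_0\qquad\text{for every }\nu\in\mathcal M.\tag{6.11}$$

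We now show that spreading the same mass over many atoms costs more. Choose $\delta\in(0,1)$ with $b/(1-\delta)<\beta$. Choose $\epsilon>0$ and an integer $M>1/(\delta\epsilon)$. Let $\nu$ be uniform on $M$ points, and let $A$ be an open set containing them. The set

$$V=\{\mu:\mu(A)>x-\epsilon,\text{ and all atoms of }\mu\text{ have mass less than }1/M\}$$

is open and contains $x\nu+(1-x)H$. By (6.11),

$$\liminf a^{-1}\log\mathbb P(P\in V)\ge-J_0.\tag{6.12}$$

Let $P'$ be built from the sticks $v_i\wedge\delta$. On $\{P\in V\}$, the first index $i$ with $v_i>\delta$ has $R_{i-1}<1/(M\delta)<\epsilon$. So $P'(A)>x-2\epsilon$ on this event.

Put $\eta=-a\log(1-(v\wedge\delta))$. For large $a$ we have $(av)\wedge1\le\eta\le av/(1-\delta)$. Therefore

$$\frac{\mathbb Ee^{b\eta}-1}{m_a}\le\psi_a\Big(\frac b{1-\delta}\Big)=O(1),\qquad\frac{\mathbb Ee^{-\epsilon b\eta}-1}{m_a}\le-(1-e^{-\epsilon b}).$$

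Choose $A$ with $H(A)$ sufficiently small. Then (2.2) gives $c_\eta(b1_A)\le\epsilon b$ for large $a$. By convexity and the Lipschitz property,

$$c_\eta(t1_A)\le\epsilon t+(t-b)_+\qquad(t\ge0).$$

For $\lambda=b/(1-x)$, it follows that

$$\Lambda_\eta(\lambda1_A)\le\epsilon\lambda+\lambda-b+b\log(1-x).$$

Theorem 3.1, applied to $P'$, and Markov's inequality now give

$$a^{-1}\log\mathbb P(P\in V)\le\Lambda_\eta(\lambda1_A)-\lambda(x-2\epsilon)\le b\log(1-x)+3\epsilon\lambda.$$

For small $\epsilon$ this contradicts (6.12).

Thus (S1) and (S2) hold along the subsequence of Step 5. By Steps 1–3 and the uniqueness of rate functions, $I_\infty=I_\psi$. By Step 4, the pair $(\psi,\beta)$ does not depend on the subsequence. So both conditions hold along the full sequence. ∎

### 6.5 Proof of Theorem 4.4

Rescale $\psi$ so that $\psi'(0)=1$. Fix a partition into four cells $A,B,C,D$ of positive measure. Let $f$ be constant on the cells, with $\|f\|$ small. Then $\mu^f=qH$, where $q$ is constant on the cells and uniformly close to $1$.

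By Lemma 6.1 and approximation by continuous functions, $I(\mu)\ge\mu f-\Lambda(f)$ for all $\mu\ll H$. Equality holds at $\mu^f$, since $\mu^f$ is the gradient of $\Lambda$ at $f$. The first order condition says that $\varphi'(q)-f$ is constant.

Differentiate this relation with respect to $f$, keeping $Hq=1$, and put $\omega=1/\varphi''(q)$. The bilinear form associated with $\Gamma^f$ then satisfies

$$\Gamma^f(1_A,1_B)=-\frac{H(\omega1_A)\,H(\omega1_B)}{H\omega},$$

and likewise for every pair of distinct cells. Hence

$$\Gamma^f(1_A,1_B)\,\Gamma^f(1_C,1_D)=\Gamma^f(1_A,1_C)\,\Gamma^f(1_B,1_D).$$

Take $f=y1_A+z1_B$. Divide by the product of the four cell masses, and let $H(A),H(B)\to0$. By (2.5), we obtain $G(y,z)G(0,0)=G(y,0)G(0,z)$ for small $y,z$, where

$$G(y,z)=\int_0^1t\big[\psi''(ty)\psi'(tz)+\psi'(ty)\psi''(tz)-\psi''(0)\psi'(ty)\psi'(tz)\big]\,dt.$$

Let $d_j=\psi^{(j)}(0)$. These numbers are limits of normalized moments, so $d_{j+1}^2\le d_jd_{j+2}$ for $j\ge1$. Thus $d_j>0$ for all $j\ge1$, and $s_j=d_{j+2}/(d_2d_{j+1})\ge1$.

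Differentiate the identity for $G$ at the origin, $j\ge1$ times in each variable. This gives

$$\frac{2s_j-1}{4(j+1)}=\frac{s_j^2}{(j+2)^2}.$$

The roots are $(j+2)/2$ and $(j+2)/(2j+2)$, and the second is less than $1$. So $s_j=(j+2)/2$, and $d_j=j!\,(d_2/2)^{j-1}$.

Therefore $\psi(t)=t/(1-t/\gamma)$ near zero, with $\gamma=2/d_2$. Analyticity gives $\gamma\ge\beta$ and extends the identity to $(-\infty,\beta)$. ∎

### 6.6 Proof of Theorem 4.6

We use the strong law of large numbers in the separable Banach spaces $C(\mathcal M)$ and $C(\mathcal M\times\mathbb X)$. Almost surely, the sample averages of $\log(\mu k_{Y_i})$ and of $k_{Y_i}(\theta)/\mu k_{Y_i}$ converge uniformly to their expectations. Only countably many null sets are discarded in what follows.

**Step 1: The LDP.** The posterior density with respect to the prior is proportional to $\exp\{a(\tau\ell(\mu)+o(1))\}$, uniformly in $\mu$. The function $\ell$ is bounded and continuous. Such a tilt subtracts $\tau\ell$ from the rate function, up to normalization (den Hollander, 2000, Theorem III.17). So (i) follows from Theorem 4.1.

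**Step 2: The penalized estimator.** Consider the function

$$z\mapsto a\Lambda_a\Big(a^{-1}\sum_iz_ik_{Y_i}\Big)-\sum_i\log z_i,\qquad z\in(0,\infty)^n.$$

It attains its minimum, because $\Lambda_a(f)\ge Hf$. At a minimizer, put $f_n=a^{-1}\sum_iz_ik_{Y_i}$ and $\hat\mu_n=\mu_a^{f_n}$. The first order conditions give

$$f_n=\frac1a\sum_{i=1}^n\frac{k_{Y_i}}{\hat\mu_nk_{Y_i}}.\tag{6.13}$$

By concavity of the logarithm,

$$\sum_i\log(\mu k_{Y_i})\le\sum_i\log(\hat\mu_nk_{Y_i})+a(\mu-\hat\mu_n)f_n.$$

Moreover, $I_a(\mu)\ge\mu f_n-\Lambda_a(f_n)$, with equality exactly when $\mu$ is the gradient $\mu_a^{f_n}$. These two inequalities prove (ii).

**Step 3: Convergence of the tilt.** Suppose that $\hat\mu_n\to\mu$ along a subsequence. By (6.13), $f_n$ converges uniformly along it to

$$f=\tau\int\frac{k_y}{\mu k_y}\,F_0(dy).$$

For continuous $u$, pass to the limit in $\Lambda_a(u)\ge\Lambda_a(f_n)+\hat\mu_n(u-f_n)$. This shows that $I(\mu)=\mu f-\Lambda(f)$. Hence, for every $\mu'\in\mathcal M$,

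$$I(\mu')\ge I(\mu)+(\mu'-\mu)f,\qquad\tau\ell(\mu')\le\tau\ell(\mu)+(\mu'-\mu)f.$$

So $\mu$ minimizes $I-\tau\ell$, and $f=f_*$. Any other minimizer gives equality in both inequalities, so it is a subgradient of $\Lambda$ at $f_*$.

From now on, make the assumptions of (iii). The only subgradient is then $\mu^{f_*}$. Thus $\mu_*=\mu^{f_*}$, $\hat\mu_n\to\mu_*$ and $\|f_n-f_*\|\to0$. Proposition 3.4 therefore applies to $Z_n=\sqrt a\,(P-\hat\mu_n)$ under $\mathbb P^{f_n}$. Denote the Gaussian limit by $Z$.

**Step 4: The remaining likelihood factor.** Put $r_i=(P-\hat\mu_n)k_{Y_i}/\hat\mu_nk_{Y_i}$. By (6.13), $\sum_ir_i=a(P-\hat\mu_n)f_n$. So the density of $\Pi_n$ with respect to the law of $P$ under $\mathbb P^{f_n}$ is

$$\frac{e^{-D_n}}{\mathbb E^{f_n}e^{-D_n}},\qquad D_n=\sum_{i=1}^n\big[r_i-\log(1+r_i)\big]\ge0.$$

By (3.2), $\mathbb E^{f_n}|Z_nu|^j\le C\|u\|^j$ for $j=2,4$. Hence

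$$\mathbb E^{f_n}\sum_ir_i^2=O(1),\qquad\mathbb E^{f_n}\sum_ir_i^4\le\frac C{a^2}\sum_iL(Y_i)^4\to0.$$

The last limit holds because $F_0L^2<\infty$ implies $\max_{i\le n}L(Y_i)^2=o(n)$ almost surely. So $\max_i|r_i|\to0$ and $D_n=\frac12\sum_ir_i^2+o(1)$ in probability.

The uniform strong law, applied to $\mu\mapsto\|k_y/\mu k_y-s_y\|^2$, gives

$$\frac1n\sum_i\Big\|\frac{k_{Y_i}}{\hat\mu_nk_{Y_i}}-s_{Y_i}\Big\|^2\to0.$$

Consequently, $D_n=(2a)^{-1}\sum_i(Z_ns_{Y_i})^2+o(1)$ in probability.

Approximate $y\mapsto s_y$ in $L^2(F_0;C(\mathbb X))$ by a sequence of finitely valued maps. For each such map, the corresponding sum is a quadratic form in finitely many variables $Z_nu$, with convergent coefficients. The second moment bound and the strong law make the approximation error uniformly small for large $n$. It follows that, jointly with any finitely many variables $Z_nu$,

$$D_n\xrightarrow{d}D=\frac\tau2\int(Zs_y)^2\,F_0(dy).$$

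**Step 5: The Gaussian limit.** We have $0\le e^{-D_n}\le1$ and $\mathbb Ee^{-D}>0$. So the posterior finite dimensional distributions of $Z_n$ converge to those of $Z$ under the law with density $e^{-D}/\mathbb Ee^{-D}$.

Let $\mathcal H$ be the Hilbert space generated by the form $\Gamma^{f_*}$. Define the Hilbert–Schmidt operator $S:L^2(F_0)\to\mathcal H$ by $Sh=\int h(y)s_y\,F_0(dy)$. Let $e_j$ be orthonormal eigenvectors of $SS^*$, with eigenvalues $\lambda_j$. Then

$$D=\frac\tau2\sum_j\lambda_j(Ze_j)^2.$$

The reweighted process is therefore centered Gaussian, with variance

$$\langle u,(1+\tau SS^*)^{-1}u\rangle_{\mathcal H}=\min_h\big\{\|u-\tau Sh\|_{\mathcal H}^2+\tau F_0h^2\big\}=\Sigma(u).$$

Finally, the posterior density with respect to the tilted prior is bounded uniformly in large $n$. So the asymptotic tightness in Proposition 3.4(iii) also holds under $\Pi_n$. This gives the convergence in $\ell^\infty(\mathbb R^d)$. ∎
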